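# Reconstructing Test Labels by Treating Other Datapoints as Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A loss score computed on a hidden dataset can reveal its labels. Aggarwal, Kasiviswanathan, Xu, Feyisetan and Teissier showed that one query suffices, even at arbitrary noise levels, for a large class of binary losses and for multiclass cross-entropy with sigmoid or softmax activations. Their argument uses three constructions of sets with distinct subset sums, followed by a search over labelings or over squarefree integers. We give a proof that rests on one use of the triangle inequality: decode one label while treating the remaining datapoints as noise, subtract its contribution, and repeat. The proof handles binary and multiclass losses together and needs no number theory. It recovers $N$ labels from $K$ classes in $O(NK)$ arithmetic operations, and it identifies exactly which additive losses can be attacked at every noise level.

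## 1 Introduction

Suppose that the organizer of a machine learning competition keeps $N$ test labels secret. A participant submits predictions and is told their loss, up to an error smaller than a known bound $\tau$. The participant may choose the predictions solely to learn the labels, and wants all of them from one reply.

The main result of Aggarwal et al. [2022], referred to below as AKXFT, is that this is possible for many losses, however large $\tau$ is. The result is spread over three theorems. Their Theorems 1 and 2 treat linearly-decomposable binary losses that take suitable values, and their Theorem 3 treats multiclass cross-entropy. Each theorem designs predictions that keep the losses of any two labelings $2\tau$ apart, and decoding is a separate step. In general the decoder tries all $K^N$ labelings. To speed up the binary case, AKXFT encode the labels by primes and search for a nearby squarefree integer.

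In this paper, we show that the result comes down to a question about a single datapoint.

**Overview of Our Results and Techniques.** Once the first $N-1$ predictions are fixed, their contribution to the loss lies in a known bounded interval. For the last datapoint, that contribution is just more noise. An adversary who can read one label through any amount of noise can therefore read the last label, subtract its contribution, and continue with $N-1$ datapoints.

Theorem 1 makes this precise. To apply it, one only checks that a single prediction can push the losses of the $K$ classes far apart. Sections 3 and 4 do this for the losses studied by AKXFT.

The individual separation calculations in AKXFT are already short. Our saving is that one argument replaces all three of them, both search procedures and the number theory. It also gives a stronger conclusion, since decoding takes linearly many operations and the condition on the loss is necessary as well as sufficient. The appendices confirm that the particular vectors and constants of their three theorems are covered too. Theorem 1 does not depend on the appendices.

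Two claims in AKXFT are false if read literally, so we prove corrected forms. Their Theorem 1 fails for some discontinuous losses. We prove it for all continuous ones, and for arbitrary ones in the case their proof treats. Also, their abstract suggests that all Bregman losses can be attacked at every noise level, and we determine which ones can.

**Defenses.** The converse in Theorem 1 shows that bounding the effect of each label, for instance by clipping probabilities, rules out exact recovery once the noise is large enough. This alone is not a privacy guarantee. For losses without additive structure, AKXFT state that deciding vulnerability is co-NP-hard. Appendix A gives a direct reduction.

**Related Work.** Whitehill [2018] recovered labels from log-loss scores in small batches. Aggarwal et al. [2021] used primes for exact scores, and distinct subset sums with exhaustive search for a single noisy binary score. That paper and AKXFT are the closest earlier work, and we know of no later simplification. Reading binary labels off the digits of a log-loss score was also the idea of a Kaggle script by Trott [2017], which we cite from memory.

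The decoding principle is classical. It is the greedy algorithm for superincreasing knapsacks [Merkle and Hellman, 1978], and it is known in information theory as successive decoding [Cover, 1972]. Our contribution is to observe that it proves the general label inference theorem and yields an exact criterion.

## 2 Reducing Robust Label Inference to One Datapoint

Let $N\ge1$, $K\ge2$ and $\mathbb Z_K=\{0,\dots,K-1\}$. Let $X$ be the nonempty set of predictions allowed for one datapoint. A loss is a function $f:\mathbb Z_K^N\times X^N\to\mathbb R$.

**Robust Label Inference.** We use the following notions from AKXFT.

**Definition 1.** Let $\tau>0$ and $\theta\in X^N$. The loss $f$ admits *$\tau$-robust label inference using $\theta$* if an algorithm recovers every labeling $\sigma^\star$ from any $\ell$ with $|\ell-f(\sigma^\star,\theta)|<\tau$. It is *$\tau$-codomain separable using $\theta$* if
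$$\Lambda_\theta(f):=\min_{\sigma\ne\sigma'}|f(\sigma,\theta)-f(\sigma',\theta)|\ge\tau .$$

Robust inference implies $\Lambda_\theta(f)\ge2\tau$. Otherwise the midpoint of two close loss values would be a valid reply for two different labelings. So each of our attacks also proves a separability statement. An attack for any one $\tau>0$ also covers exact scores.

**Additive Losses.** The losses in Sections 3 and 4 all have the following form.

**Definition 2.** The loss $f$ is *additive* if, for some real-valued functions $h$ and $w$,
$$f(\sigma,\theta)=h(\theta)+\sum_{i=1}^N w(\sigma_i,\theta_i).$$
The *gap* and the *spread* of a prediction $x\in X$ are
$$\delta(x)=\min_{k\ne k'}|w(k,x)-w(k',x)|,\qquad R(x)=\max_{k\ne k'}|w(k,x)-w(k',x)|.$$

Moving the midpoint of the range of each $w(\cdot,\theta_i)$ into $h$ changes neither $f$, $\delta$ nor $R$. We always do this before decoding, so that $|w(k,x)|\le R(x)/2$. The decoder is as follows.

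> **Peel.** Set $r\gets\ell-h(\theta)$. For $i=N,N-1,\dots,1$, let $\hat\sigma_i$ be the class $k$ for which $w(k,\theta_i)$ is nearest to $r$, and subtract $w(\hat\sigma_i,\theta_i)$ from $r$.

**Theorem 1.** *Let $f$ be additive.*

*(a) Peel achieves $\tau$-robust label inference, in $O(NK)$ operations, using any $\theta$ with*
$$\delta(\theta_1)\ge2\tau,\qquad \delta(\theta_{i+1})\ge\delta(\theta_i)+R(\theta_i)\quad(1\le i<N).\tag{1}$$

*(b) If $\delta$ is unbounded, such a $\theta$ exists for every $\tau>0$. If $\delta$ is bounded, no $\theta$ allows $\tau$-robust label inference for $\tau>\frac12\sup\delta$.*

*Proof.* (a) Suppose that Peel has found all labels with index above $i$, which is vacuous for $i=N$. Then $r$ equals $\sum_{j\le i}w(\sigma_j^\star,\theta_j)$ plus the original error. Hence
$$|r-w(\sigma_i^\star,\theta_i)|<\tau+\frac12\sum_{j<i}R(\theta_j)\le\frac{\delta(\theta_i)}2,$$
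where the last step sums the first $i$ inequalities in (1). Every other value $w(k,\theta_i)$ is at least $\delta(\theta_i)$ from $w(\sigma_i^\star,\theta_i)$, so it is farther from $r$. Thus $\hat\sigma_i=\sigma_i^\star$. Each step costs $O(K)$ operations.

(b) If $\delta$ is unbounded, choose $\theta_1,\theta_2,\dots$ in turn to satisfy (1). Conversely, comparing labelings that differ only in the first label shows that robust inference forces $2\tau\le\Lambda_\theta(f)\le\delta(\theta_1)$. ∎

**Role of Arithmetic Precision.** As in the main body of AKXFT, arithmetic is exact. We count operations on real numbers, given $h(\theta)$ and the $NK$ values $w(k,\theta_i)$. We make no claim about fixed-precision machines.

## 3 Linear-Decomposability and Linear Time Label Inference

We first apply Theorem 1 with $K=2$ and $X=(0,1)$, deferring missing details to Appendix B. AKXFT call a loss *linearly-decomposable* or *$g$-linearly-decomposable* if it has the respective form
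$$h(\theta)+\sum_i\sigma_i\,g(\theta_i)\qquad\text{or}\qquad\frac1N\Big(\sum_{i:\sigma_i=1}g(\theta_i)+\sum_{i:\sigma_i=0}g(1-\theta_i)\Big).$$
They require $g$ to be invertible in the first form, which we do not need. Both forms are additive, with
$$\delta(x)=|g(x)|\qquad\text{and}\qquad\delta(x)=|g(x)-g(1-x)|/N,$$
respectively.

### 3.1 Establishing Robust Label Inference

With two classes we have $R=\delta$, so (1) asks that the gaps at least double. Theorem 1 then reads as follows.

**Corollary 1.** *For a loss of either form, Peel achieves $\tau$-robust label inference in $O(N)$ operations whenever $\delta(\theta_1)\ge2\tau$ and $\delta(\theta_{i+1})\ge2\delta(\theta_i)$ for all $i<N$. Inference is possible at every noise level if and only if $\delta$ is unbounded.*

Log-loss has the second form with $g(x)=-\ln x$. So does the Itakura-Saito loss, with $g(x)=1/x+\ln x-1$. In both cases $\delta(x)\to\infty$ as $x\to0$, so both can be attacked at every noise level.

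Next, consider a Bregman divergence $D_F(p,q)=F(p)-F(q)-\langle\nabla F(q),p-q\rangle$ and its loss
$$f_F(\sigma,\theta)=\frac1N\sum_iD_F\big([\sigma_i,1-\sigma_i],[\theta_i,1-\theta_i]\big).$$
Assume that $F$ is differentiable at $[x,1-x]$ for $0<x<1$, and that $\phi(x)=F([x,1-x])$ is continuous and strictly convex on $[0,1]$.

**Corollary 2.** *The loss $f_F$ admits $\tau$-robust label inference for all sufficiently small $\tau>0$. It does so for every $\tau>0$ if and only if $\phi'$ is unbounded on $(0,1)$.*

For example, $\phi'$ is bounded for the squared Euclidean loss, so enough noise defeats every single-query attack on it.

### 3.2 Establishing Codomain Separability

We now compare Corollary 1 with the two constructions of AKXFT.

**Powers of two.** Their Theorem 1 asserts that a $g$-linearly-decomposable loss is $2\tau$-codomain separable if some $\theta$ satisfies
$$g(\theta_i)-g(1-\theta_i)>2^iN\tau\qquad(1\le i\le N).\tag{2}$$
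Their proof treats the case where the left side equals $2^iN\tau(1+\varepsilon)$ for a common $\varepsilon>0$. Corollary 1 contains this case for every $g$. The inequalities (2) alone do not suffice for arbitrary $g$, as Appendix B shows. They do suffice under continuity.

**Corollary 3.** *Let $f$ be $g$-linearly-decomposable with $g$ continuous on $(0,1)$, and let $\tau\ge0$. If some $\theta$ satisfies (2), then some $\theta'$ has $\Lambda_{\theta'}(f)>2\tau$.*

**Primes.** Their Theorem 2 was introduced to speed up decoding, through the squarefreeness test of Booker et al. [2015], which is conditional on the generalized Riemann hypothesis. Corollary 1 already gives fast decoding without primes. If one does use the prime vector, a single rounding proves separability and replaces the search.

**Proposition 1.** *Let $p_1,\dots,p_N$ be the first $N$ primes and $P$ their product. Let $f$ be linearly-decomposable, $\tau>0$ and $g(\theta_i)=3P\tau\ln p_i$. If $|\ell-f(\sigma^\star,\theta)|<\tau$, then $\sigma_i^\star=1$ exactly when $p_i$ divides the integer nearest to $\exp\big((\ell-h(\theta))/(3P\tau)\big)$. In particular, $\Lambda_\theta(f)\ge2\tau$.*

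## 4 Multiclass Cross-Entropy Loss

Now let $X$ be the set of positive probability vectors on $K$ classes. The cross-entropy loss
$$\mathrm{CEloss}(\sigma,\theta)=-\frac1N\sum_{i=1}^N\ln\theta_{i,\sigma_i}$$
is additive, with $w(k,x)=-(\ln x_k)/N$. If $x_k$ is proportional to $e^{-Nkt}$ with $t>0$, then $w(k,x)$ is $kt$ plus a term independent of $k$. The gap is $t$ and the spread is $(K-1)t$. So the gap is unbounded, and taking $t=2\tau K^{i-1}$ for the $i$th datapoint gives equality in (1).

**Corollary 4.** *For every $\tau>0$, Peel achieves $\tau$-robust label inference from $\mathrm{CEloss}$ in $O(NK)$ operations, using*
$$\theta_{i,k}=\frac{e^{z_{i,k}}}{\sum_{k'}e^{z_{i,k'}}},\qquad z_{i,k}=-2N\tau\,k\,K^{i-1}.$$

Geometric rows, with prime ratios, were used for exact scores by Aggarwal et al. [2021]. With the ratios above, all $K^N$ loss values lie in an interval of length $\sum_iR(\theta_i)=2\tau(K^N-1)$. This is the shortest interval that holds $K^N$ points at mutual distance at least $2\tau$ (compare Whitehill [2018, Proposition 1]).

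The matrix in Theorem 3 of AKXFT uses an interval of length of order $2^{NK}\tau$. It also satisfies (1), so that theorem is a special case of ours (see Appendix C).

**Extensions of Cross-Entropy Loss.** If the server applies softmax to real inputs, submit the numbers $z_{i,k}$. If $K=2$ and it applies the sigmoid, submit the numbers $z_{i,1}$. In both cases the resulting probabilities are those of Corollary 4, so the same attack applies.

**Concluding Remarks.** An additive loss reveals $N$ labels through arbitrary noise exactly when it reveals one label through arbitrary noise. Whether a loss is vulnerable in this sense can therefore be checked on a single datapoint.

## Appendix A: Computational Hardness of Codomain Separability

The following statement is the hardness theorem of AKXFT. The reduction below needs neither primes nor their intermediate Almost-Tautology problem.

**Theorem 2.** *Given an arithmetic expression for $f:\{0,1\}^N\times\mathbb Z_+^N\to\mathbb R$, it is co-NP-hard to decide whether $\Lambda_\theta(f)>0$ for some $\theta$.*

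*Proof.* Satisfiability of 3-CNF formulas is NP-complete [Karp, 1972]. Given such a formula in $x_1,\dots,x_n$, write each literal $\lambda$ as $x_i$ or $1-x_i$. The truth value of the formula is then $\Phi(x)=\prod_C\big(1-\prod_{\lambda\in C}(1-\lambda)\big)$, where $C$ runs over the clauses. Put $N=n+1$ and
$$f\big((x,b),\theta\big)=\sum_{i=1}^n2^ix_i+b\,(1-\Phi(x)).$$
This expression can be written in polynomial time. If the formula is unsatisfiable, the binary digits of $f$ are $b,x_1,\dots,x_n$, so $\Lambda_\theta(f)=1$. If $x$ satisfies it, then $(x,0)$ and $(x,1)$ have the same loss for every $\theta$. ∎

## Appendix B: Missing Details from Section 3

**Proof of Corollary 2.** The loss is additive with $Nw(k,x)=\phi(k)-\phi(x)-(k-x)\phi'(x)$. Hence
$$\delta(x)=|\phi(1)-\phi(0)-\phi'(x)|/N,$$
and the second claim follows from Theorem 1.

The derivative of a differentiable, strictly convex function is continuous and strictly increasing. So $\delta$ is continuous and not identically zero. It vanishes somewhere by the mean value theorem. For $0<\tau<2^{-N}\sup\delta$, the intermediate value theorem therefore gives $\theta_i$ with $\delta(\theta_i)=2^i\tau$. These satisfy (1). ∎

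**Proof of Corollary 3.** Put $\tau'=2^{-N}\delta(\theta_N)$, so that $\tau'>\tau$ by (2). Since $\delta$ is continuous and $\delta(1/2)=0$, there are $\theta_i'$ with $\delta(\theta_i')=2^i\tau'$ for $1\le i\le N$. Corollary 1 gives $\Lambda_{\theta'}(f)\ge2\tau'>2\tau$. ∎

**Why (2) alone is not enough.** Take $N=2$ and $C>8\tau$. Let $g$ equal $C$ on $[0,1/2)$ and $0$ on $[1/2,1]$. Then $\theta=(1/4,1/4)$ satisfies (2). For any $\theta$, however, the numbers $d_i=g(\theta_i)-g(1-\theta_i)$ lie in $\{0,C,-C\}$. So two of $0,d_1,d_2,d_1+d_2$ coincide, and $\Lambda_\theta(f)=0$.

Even for continuous $g$, the vector may have to change. For log-loss, a small enough $\theta_1=\theta_2$ satisfies (2) but gives the labelings $01$ and $10$ the same loss.

**The Itakura-Saito vector.** Corollary 1 of AKXFT uses $\theta_i=(1+e^{u_i})^{-1}$ with $u_i=2^iN\tau\ln3$. Substitution gives $N\delta(\theta_i)=2\sinh u_i-u_i$. From $\sinh u\ge u$ we get $\delta(\theta_1)\ge2\tau$, and from $\sinh2u\ge2\sinh u$ we get $\delta(\theta_{i+1})\ge2\delta(\theta_i)$. So our Corollary 1 applies to this vector.

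**Proof of Proposition 1.** Let $m=\prod_ip_i^{\sigma_i^\star}\le P$. The exponential in the statement equals $me^\varepsilon$ with $|\varepsilon|<1/(3P)\le1/6$. By the mean value theorem,
$$|me^\varepsilon-m|\le Pe^{1/6}|\varepsilon|<e^{1/6}/3<1/2.$$
The nearest integer is therefore $m$, and $p_i$ divides $m$ exactly when $\sigma_i^\star=1$. ∎

The vector that AKXFT use for exact scores, with $g(\theta_i)=\ln p_i$, is the case $\tau=1/(3P)$.

## Appendix C: Missing Details from Section 4

We number the classes $1,\dots,K$ here, as AKXFT do in the proof of their Theorem 3.

**Restatement of Theorem 3 of AKXFT.** *Let $\tau>0$, and let the $i$th row of $\theta$ have entries proportional to $3^{2^{(i-1)K+k}N\tau}$ for $k=1,\dots,K$. Then $\Lambda_\theta(\mathrm{CEloss})\ge2\tau$.*

*Proof.* Put $c=\tau\ln3$. Up to a term independent of $k$, we have $w(k,\theta_i)=-c\,2^{(i-1)K+k}$. Hence $\delta(\theta_i)=c\,2^{(i-1)K+1}$, which gives
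$$\delta(\theta_1)=2c>2\tau,\qquad\delta(\theta_i)+R(\theta_i)=c\,2^{iK}<\delta(\theta_{i+1}).$$
So (1) holds and Theorem 1 applies. ∎

Their matrix for exact scores is the case $\tau=1/N$.
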